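\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AU}{\mathsf{U}}
\newcommand{\AV}{\mathsf{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A BSDE Approach to Non-Markovian Games with Impulse Controls
on Both Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}
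\maketitle

\begin{abstract}
We study a finite horizon zero-sum game in which both players shift a
diffusion by impulses and the payoff solves a backward stochastic
differential equation. The coefficients may be random and path dependent.
They satisfy boundedness conditions and are Lipschitz for an $L^p$ distance
between paths, $2\le p<\infty$. The intervention costs may be random. They are
independent of the state, bounded away from zero and continuous in time, and
they obey a no-free-chain condition weaker than Cosso's. The terminal payoff
is either a deterministic functional of the path or one that makes terminal
impulses unprofitable. We prove that the game has a value and that the value
satisfies a dynamic programming principle. Each player has a strategy on a
time grid of mesh $\delta$ whose loss is of order $\delta^{1/p}$ plus the time
modulus of the costs. The exponent is sharp, and for $p=\infty$ the value may
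fail to exist. In the Markovian case the value is the unique viscosity
solution, in a class of uniformly continuous functions, of a double-obstacle
Hamilton--Jacobi--Bellman--Isaacs equation in the state and the accumulated
cost. No monotonicity of the generator or of the costs is needed.
\end{abstract}

\section{Introduction}\label{sec1}

Since the work of Fleming and Souganidis \cite{FS}, the usual way to prove
that a zero-sum stochastic differential game has a value has been to show that
its upper and lower values, defined with the strategies of Elliott and Kalton
\cite{EK}, solve one and the same Hamilton--Jacobi--Bellman--Isaacs (HJBI)
equation. Buckdahn and Li \cite{BL} carried this method over to payoffs given
by backward stochastic differential equations (BSDEs, see \cite{PP,EPQ}), using
the backward semigroups of Peng \cite{Peng}.

Cosso \cite{Co} applied the method to games in which both players use impulse
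controls. His action sets are convex cones $\AV\subset\AU$. His costs $c$ and
$\chi$ do not increase in time, $\chi$ is strictly subadditive, and
\begin{equation}\label{cosso}
c(t,\xi_1+\eta+\xi_2)\le c(t,\xi_1)-\chi(t,\eta)+c(t,\xi_2)-h(t),
\qquad \xi_1,\xi_2\in\AU,\ \eta\in\AV,
\end{equation}
with $h(t)>0$. El Asri and Mazid \cite{AM} considered costs that are not
monotone in time (see Remark \ref{rem:lit}), and Zolome and El Asri \cite{ZA}
studied a numerical scheme. Zhang \cite{Zh}, whose paper is our starting point,
introduced a BSDE payoff into Cosso's game. His main result asserts that the
game has a value, which is the unique viscosity solution of a double-obstacle
HJBI equation. It assumes bounded Markovian coefficients, Cosso's conditions on
the costs, and a generator that is strictly increasing in $y$. More recently,
Perninge \cite{P24} solved double-obstacle equations with state dependent
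costs under a no-free-loop condition. In \cite{P25} he deduced the existence of
the value for commuting impulses and a linear expectation.

All these games are Markovian, and in each of them the equality of the two
values rests on a comparison principle for viscosity solutions. Non-Markovian
results are available when only one player uses impulses \cite{P21,P22}, and
for some switching games with finitely many modes \cite{HT,HMM}. We know of
none for games with impulses on both sides. The difficulty is to count the
impulses. Against a continuous control, a player who intervenes too often
loses through his own costs. Here the payments of the two players can cancel,
so a bound on the payoff does not bound the number of interventions.

Let $u=(\tau_i,\xi_i)_{i\ge1}$ and $v=(\rho_i,\eta_i)_{i\ge1}$ be the controls
of player I, who maximizes, and player II, who minimizes. Given a path $x$ up
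to time $t$ and a balance $\theta$ of past payments, we put $X=x$ on $[0,t)$
and, for $s\in[t,T]$,
\begin{align}
X_s&=x_t+\int_t^s b(r,X)\rd r+\int_t^s\sigma(r,X)\rd W_r
+\sum_{\rho_i\le s}\eta_i
+\sum_{\tau_i\le s}\xi_i\prod_{j\ge1}\one_{\{\tau_i\ne\rho_j\}},\label{SDE}\\
\Theta_s&=\theta+\sum_{\rho_i\le s}\chi(\rho_i,\eta_i)
-\sum_{\tau_i\le s}c(\tau_i,\xi_i)\prod_{j\ge1}\one_{\{\tau_i\ne\rho_j\}},
\label{Theta}\\
Y_s&=\Phi(X)+\Theta_T+\int_s^T f(r,X,Y_r-\lambda\Theta_r,Z_r)\rd r
-\int_s^T Z_r\rd W_r.\label{BSDE}
\end{align}
The payoff is $Y_t$. As in \cite{Co,Zh}, an impulse of player I is cancelled
if player II acts at the same instant. The parameter $\lambda\in\{0,1\}$ is
fixed. For $\lambda=0$ all costs enter through the terminal condition, which is
the payoff of \cite{Zh}. For $\lambda=1$ the process $Y-\Theta$ is the usual
recursive utility, with costs charged when they are incurred.

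Our results hold under assumptions (A1)--(A4) of Section \ref{sec2}. These are
boundedness conditions, Lipschitz continuity for an $L^p$ distance between
paths, a restriction on random terminal payoffs, and conditions on the state
independent costs that are weaker than Cosso's. The contributions are the
following.

\begin{itemize}
\item First, the game has a value and satisfies a dynamic programming
principle for random, path dependent coefficients and random costs (Theorem
\ref{main}). We do not assume that the action sets are cones, that the costs
are subadditive or monotone in time, or that $f$ is monotone. Instead of
(\ref{cosso}) it suffices that $\AV$ be closed under addition and that
$\inf c-\sup\chi$ be bounded below by a positive constant.

\item Second, the result is quantitative. Each player has an explicit strategy
on a grid of mesh $\delta$ whose loss is of order $\delta^{1/p}$ plus the time
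modulus of the costs. In the setting of \cite{Co,Zh} this order is
$\sqrt\delta$. The exponent $1/p$ cannot be improved (Remark \ref{rem:rate}).
Even under Cosso's conditions on the costs, the value can fail to exist if
$p=\infty$ or if the drift has linear growth (Proposition \ref{novalue}).

\item Third, for continuous Markovian data we characterize the value as the
unique viscosity solution of an HJBI equation in $(t,x,\theta)$, among the
functions that differ from $\theta$ by a bounded uniformly continuous function
(Theorems \ref{exist} and \ref{unique}). For $\lambda=1$ this equation reduces
to the one in \cite{Zh}. For $\lambda=0$ it does not, and the equation in
\cite{Zh} has to be corrected (Proposition \ref{wrong}).
\end{itemize}

We do not treat state dependent costs or jumps, so our results and those of
\cite{P24,P25} do not contain one another.

The existence of the value is proved without partial differential equations.
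To each impulse we attach its \emph{regret}, the amount of value that the
acting player gives up by making it. The main observation is that, as time
passes, the regret of a past impulse is almost a nonnegative martingale.
Impulses made at nearby times can therefore be compared at one common time,
where the no-free-chain condition applies. It follows that the expected total
regret grows linearly with the expected number of impulses (Lemma
\ref{regret}). This absorbs the errors caused by playing on a grid.

Several other ingredients are known. Discretization of time and actions for
impulse games appears in \cite{P22,P25}, and \cite{P25} exploits the
commutation of the two players' impulses. Lipschitz conditions of integral type
on paths are used in \cite{P21}. No-loop conditions go back to switching games
\cite{IK}. The fixed point argument for delayed strategies follows \cite{BCR},
and the passage from a scheme to a viscosity solution follows \cite{BS}.

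Section \ref{sec2} contains the notation and the assumptions. In Section
\ref{sec3} we prove the existence of the value and the dynamic programming
principle. Section \ref{sec4} deals with the HJBI equation, and Section
\ref{sec5} concludes. Two proofs are postponed to the appendices.

\section{Preliminaries and Notations}\label{sec2}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\F,P)$, with augmented
natural filtration $(\F_t)_{t\le T}$. We write $\E_\tau=\E[\,\cdot\mid\F_\tau]$.
Relations between random variables hold almost surely. Fix $p\in[2,\infty)$. On
the space $\mathbb D$ of c\`adl\`ag paths from $[0,T]$ to $\R^n$ put
\[
\dd_t(x,x')=|x_t-x'_t|\wedge1+\Big(\int_0^t(|x_r-x'_r|\wedge1)^p\rd r\Big)^{1/p}.
\]
The action sets $\AU$ and $\AV$ are nonempty Borel subsets of $\R^n$. The
functions $b,\sigma,f,c,\chi$ are progressively measurable in $(t,\omega)$,
jointly with their other variables, and $\Phi$ is
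$\F_T\otimes\mathcal B(\mathbb D)$-measurable. We make the following
assumptions, with constants $L,\kappa>0$.

\begin{description}
\item[(A1)] The coefficients $b(t,\cdot)$ and $\sigma(t,\cdot)$ are bounded by
$L$ and $L$-Lipschitz for $\dd_t$.

\item[(A2)] For all arguments, $|f(t,x,(1-\lambda)y,0)|\le L$ and
\[
|f(t,x,y,z)-f(t,x',y',z')|\le L\big(\dd_t(x,x')+|y-y'|+|z-z'|\big).
\]
The function $\Phi$ is bounded by $L$ and $L$-Lipschitz for $\dd_T$. Moreover,
either \textbf{(a)} $\Phi$ does not depend on $\omega$, or \textbf{(b)} for all
$x\in\mathbb D$, $\xi\in\AU$ and $\eta\in\AV$,
\[
\Phi(x+\xi\one_{\{T\}})-c(T,\xi)\le\Phi(x)\le\Phi(x+\eta\one_{\{T\}})+\chi(T,\eta).
\]

\item[(A3)] The costs $c(t,\xi)$ and $\chi(t,\eta)$ take values in
$[\kappa,\infty)$. They are either deterministic, or almost surely jointly
continuous in time and action. Let $\osc(\tau,\Delta)$ be the supremum of
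$|c(s,\xi)-c(s',\xi)|$ and $|\chi(s,\eta)-\chi(s',\eta)|$ over all actions and
all $s,s'\in[\tau,(\tau+\Delta)\wedge T]$. There is a finite nondecreasing
function $\varpi$ with $\varpi(0+)=0$ such that
$\E_\tau[\osc(\tau,\Delta)^2]\le\varpi(\Delta)^2$ for every $\Delta>0$ and every
stopping time $\tau\le T$.
\end{description}

A \emph{move priced at $t$} is a vector of $\R^{n+1}$ of the form
$(\xi,-c(t,\xi))$ for player I, or $(\eta,\chi(t,\eta))$ for player II. For
$a\in\R^n$ let
\[
\Gamma_t(a)=\inf\Big\{\sum_i c(t,\xi_i)+\sum_j\chi(t,\eta_j):\
\sum_i\xi_i-\sum_j\eta_j=a\Big\},
\]
where the sums are finite, possibly empty, and $\inf\emptyset=\infty$.

\begin{description}
\item[(A4)] (No free chains.) For every $K>0$ there are $\ell\in\mathbb N$ and
$h>0$ with the following property. Almost surely, for every $t$, each sequence
of $\ell$ moves priced at $t$ contains a block of consecutive moves whose sum
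$(a,\vartheta)$ satisfies
\begin{equation}\label{block}
\vartheta\le-(\Gamma_t(a)\wedge K)-h\qquad\text{or}\qquad
\vartheta\ge(\Gamma_t(-a)\wedge K)+h .
\end{equation}
\end{description}

Thus in every long exchange one of the players overpays for some block.

\begin{lemma}\label{gap}
Let $c,\chi\ge\kappa$. Suppose that $\AV+\AV\subset\AV$ and that, for a constant
$h>0$, we have $\sup_{\AV}\chi(t,\cdot)+2h\le\inf_{\AU}c(t,\cdot)$ for all $t$.
Then \emph{(A4)} holds. The same is true with the players exchanged.
\end{lemma}

\paragraph{Proof}
Take a sequence of moves in which no block satisfies (\ref{block}). Every block
then has $|\vartheta|<K+h$, so a run of consecutive moves of player II has
fewer than $(K+h)/\kappa$ terms. The sum $(a,\vartheta)$ of such a run has
$a\in\AV$. Hence $\vartheta<\Gamma_t(-a)+h\le\chi(t,a)+h\le\inf c(t,\cdot)-h$.
If player I makes $k\ge1$ moves, the block from his first move to the end of
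the sequence therefore has $\vartheta\le-kh$. So $k<(K+h)/h$, and the length of
the sequence is bounded in terms of $K,h,\kappa$.\hfill$\Box$

\begin{remark}\label{rem:zhang}
The setting of \cite{Co,Zh} is a special case, with $p=2$ and
$\varpi(\Delta)=C\sqrt\Delta$. Bounded Lipschitz functions of $x_t$ are
Lipschitz for $\dd_t$. Minimizing (\ref{cosso}) over $\xi_1,\xi_2$ gives
$\inf c(t,\cdot)-\sup\chi(t,\cdot)\ge h(t)>0$. The left side is continuous in
$t$, so Lemma \ref{gap} applies. We read (\ref{cosso}) with $\AV\subset\AU$, as
in \cite{Co}. The opposite inclusion is printed in \cite{Zh}; see Remark
\ref{rem:lit}.
\end{remark}

\begin{definition}
An \emph{admissible control} of player I on $[t,T]$ is a sequence
$u=(\tau_i,\xi_i)_{i\ge1}$ such that the $\tau_i$ are nondecreasing stopping
times with values in $[t,T]\cup\{\infty\}$, each $\xi_i$ is $\AU$-valued and
$\F_{\tau_i}$-measurable, and $\sum_{\tau_i\le T}c(\tau_i,\xi_i)\in L^2$. These
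controls form the set $\mathcal U_t$. The set $\mathcal V_t$ of player II is
defined in the same way. Two controls \emph{coincide} on a time interval if
they list the same impulses in it. An impulse that is not cancelled is called
\emph{effective}.
\end{definition}

\begin{definition}
A \emph{strategy} of player I is a map $\alpha:\mathcal V_t\to\mathcal U_t$
such that, for every stopping time $\tau$, the controls $\alpha(v)$ and
$\alpha(v')$ coincide on $[t,\tau]$ whenever $v$ and $v'$ do. It is
\emph{elementary} if it acts only at finitely many fixed times and, at each
such time $s$, the impulses of $\alpha(v)$ and $\alpha(v')$ agree on the event
that $v$ and $v'$ coincide on $[t,s)$. Strategies $\beta$ of player II are
defined in the same way. The two sets of strategies are $\mathcal A_t$ and
$\mathcal B_t$.
\end{definition}

A \emph{state} at time $t$ is an $\F_t$-measurable pair $S=(x,\theta)$ with
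values in $\mathbb D\times\R$, where $x$ is constant on $[t,T]$. Let $\St_t$ be
the set of these states. Note that $\St_t\subset\St_s$ for $t\le s$, so a state
can be frozen and viewed at a later time. For $m=(a,\vartheta)\in\R^{n+1}$ we put
\[
S\oplus_t m=(x+a\one_{[t,T]},\theta+\vartheta),\qquad
\dd_t(S,S')=\dd_t(x,x')+|\theta-\theta'| .
\]
For $S\in\St_t$ and admissible $u,v$, equation (\ref{SDE}) has a unique
solution by Picard iteration. Equation (\ref{BSDE}), written for $Y-\theta$,
has square integrable data and a unique solution by \cite{PP}. Let
$J(t,S;u,v)=Y_t$ and
\[
V^-(t,S)=\essinf_{\beta\in\mathcal B_t}\esssup_{u\in\mathcal U_t}J(t,S;u,\beta(u)),
\qquad
V^+(t,S)=\esssup_{\alpha\in\mathcal A_t}\essinf_{v\in\mathcal V_t}J(t,S;\alpha(v),v).
\]
We denote by $S_{s-}\in\St_s$ the state reached just before the impulses at
time $s$, with $S_{t-}=S$. The backward semigroup $G^{S;u,v}_{t,s}[\zeta]$ is
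the value at $t$ of the BSDE on $[t,s]$ with the generator of (\ref{BSDE}) and
terminal value $\zeta$.

There are countable sets $\AU_0\subset\AU$ and $\AV_0\subset\AV$ whose moves are
dense among all moves of the same player, almost surely for all $t$. For
continuous costs any countable dense sets will do. For deterministic costs, use
the separability of $\{(\xi,c(\cdot,\xi)):\xi\in\AU\}\subset\R^n\times C[0,T]$,
and likewise for $\chi$. A \emph{burst} is a finite, possibly empty, list of
actions from $\AU_0$ or from $\AV_0$. Playing the empty burst means not acting.
In formulas a burst stands for the sum of its moves. We write $B^{I}_t$ and
$B^{II}_t$ for the two countable families of bursts priced at $t$, and fix an
enumeration of each. To \emph{choose} a burst always means to take the first
one with the stated property.

Let $\mathcal Q$ be the set of measures with density
$\mathcal E(\int\gamma\rd W)_T$, where $\gamma$ is progressive and
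$|\gamma|\le L$. We shall use the classical linearization of BSDEs \cite{EPQ}
in the following form.

\begin{lemma}\label{lin}
For $i=1,2$ let $\mathrm dY^i_r=-g^i(r,Y^i_r,Z^i_r)\rd r+Z^i_r\rd W_r+\mathrm dA^i_r$
on $[t,s]$, where $A^i$ is an adapted step process that may also jump at $t$
and at $s$. Let $g^1$ be $L$-Lipschitz in $y$ and in $z$. Assume that
$\sup|Y^1-Y^2|$, $\|Z^1-Z^2\|_{L^2(t,s)}$, the variation of $A^1-A^2$ and
$\int_t^s|g^1-g^2|(r,Y^2_r,Z^2_r)\rd r$ have finite second moments given $\F_t$.
Then there are $Q\in\mathcal Q$ and $D_r=\exp\int_t^ra_{r'}\rd r'$, with
$|a|\le L$, such that
\[
Y^1_{t-}-Y^2_{t-}=\E^Q_t\Big[D_s(Y^1_s-Y^2_s)-\int_{[t,s]}D\rd(A^1-A^2)
+\int_t^sD_r\,(g^1-g^2)(r,Y^2_r,Z^2_r)\rd r\Big].
\]
If $g^1$ does not depend on $y$, then $D\equiv1$.
\end{lemma}

\paragraph{Proof}
Write $g^1(r,Y^1,Z^1)-g^1(r,Y^2,Z^2)=a(Y^1-Y^2)+\gamma\cdot(Z^1-Z^2)$ with
$|a|,|\gamma|\le L$. Apply It\^o's formula to $D(Y^1-Y^2)$, and then Girsanov's
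theorem.\hfill$\Box$

\medskip
Put $M=(L+1)e^{LT}$, and let $\ell,h$ be given by (A4) for $K=2M$. The letter
$C$ denotes constants that depend only on $n,d,p,T,L,\kappa,\varpi,\ell,h$. For
a trajectory $X$ and a stopping time $\tau$ set
\[
e(\tau,\Delta)=\Delta^{1/p}+\osc(\tau,\Delta)+\sup_{\tau\le s\le(\tau+\Delta)\wedge T}
\Big|\int_\tau^sb(r,X)\rd r+\int_\tau^s\sigma(r,X)\rd W_r\Big| ,
\]
and put $\eps(\Delta)=\Delta^{1/p}+\varpi(\Delta)$. Let $Q\in\mathcal Q$ and
$\Delta\le T$, and let $\zeta$ be bounded and
$\F_{(\tau+\Delta)\wedge T}$-measurable. The Cauchy--Schwarz and Doob
inequalities give
\begin{equation}\label{err}
\E^Q_\tau e(\tau,\Delta)\le C\eps(\Delta),\qquad
|\E^Q_\tau\zeta-\E_\tau\zeta|\le C\sqrt\Delta\,\|\zeta\|_\infty .
\end{equation}

\section{Existence of the Value and Dynamic Programming Principle}\label{sec3}

Assumptions (A1)--(A4) hold throughout this section. We construct a value on a
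time grid, and then show that each player can nearly guarantee it in continuous
time.

\begin{definition}
A map $F$ from $\St_t$ to the $\F_t$-measurable random variables is
\emph{regular at $t$}, with constant $\Lambda$, if for all $S=(x,\theta)$ and
$S'=(x',\theta')$:
\begin{description}
\item[(P1)] $|F(S)-\theta|\le M$;
\item[(P2)] $F(S)-F(S')\le\Lambda\dd_t(x,x')+e^{LT}(\theta-\theta')^+
-e^{-LT}(\theta-\theta')^-$;
\item[(P3)] $F(S\oplus_tm)\le F(S)\le F(S\oplus_tm')$ for all
$\F_t$-measurable moves $m$ of player I and $m'$ of player II priced at $t$.
\end{description}
\end{definition}

By (P2), a regular map is Lipschitz for $\dd_t$. In particular it is
\emph{local}, that is, $F(S)=F(S')$ on $\{S=S'\}$. The next lemma is the only
place where (A4) is used.

\begin{lemma}\label{chain}
Let $F$ be regular at $t$ and $S\in\St_t$. Let $m_1,\dots,m_\ell$ be
$\F_t$-measurable moves priced at $t$, with partial sums
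$q_0=0,q_1,\dots,q_\ell$. Then
\[
\sum_{i=1}^\ell|F(S\oplus_tq_i)-F(S\oplus_tq_{i-1})|\ge h_0:=e^{-LT}h .
\]
\end{lemma}

\paragraph{Proof}
By (P2), the map $q\mapsto F(S\oplus_tq)$ on $\mathbb Q^{n+1}$ extends almost
surely to a Lipschitz function $\Psi$ on $\R^{n+1}$, and
$\Psi(q)=F(S\oplus_tq)$ for every $\F_t$-measurable $q$. By density, $\Psi$
satisfies (P1)--(P3) for all arguments and all moves outside one null set.
Iterating (P3) gives $\Psi(q+(a,-\Gamma_t(a)))\le\Psi(q)$ whenever
$\Gamma_t(a)<\infty$.

Let $q_j-q_i=(a,\vartheta)$ satisfy (\ref{block}) with $K=2M$. After exchanging
$i$ and $j$ if necessary, the first alternative holds. If $\Gamma_t(a)\ge2M$,
then $\Psi(q_j)-\Psi(q_i)\le\vartheta+2M\le-h$ by (P1). Otherwise (P2) gives
$\Psi(q_j)\le\Psi(q_i+(a,-\Gamma_t(a)))-h_0\le\Psi(q_i)-h_0$.\hfill$\Box$

\medskip
Fix $t<T$ and $0<\delta<1\wedge(T-t)$. A \emph{$\delta$-grid} is a sequence
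$t=t_0<\dots<t_N$ with steps at most $\delta$, where $t_N=T-\delta$ in case (a)
of (A2) and $t_N=T$ in case (b). The following lemma disposes of the end of the
game.

\begin{lemma}\label{terminal}
There is a map $V_N$, regular at $t_N$ with $\Lambda=2L$, such that
$V_N(x,\theta)-\theta$ is independent of $\theta$ and bounded by $L$. From every
$S\in\St_{t_N}$, each player has an elementary strategy on $[t_N,T]$ that
guarantees $V_N(S)$ up to $C\eps(\delta)$. It acts at no more than $C$ times,
which do not depend on $S$, and its impulses depend locally on $S$.
\end{lemma}

The proof is given in Appendix \ref{appA}. For $k<N$ and $S\in\St_{t_k}$, let
$S^\circ\in\St_{t_{k+1}}$ be the state reached from $S$ without impulses. We
define backwards
\[
\bar V_k(S)=G^{S;\emptyset,\emptyset}_{t_k,t_{k+1}}[V_{k+1}(S^\circ)],\qquad
V_k(S)=\sup_{m\in B^I_{t_k}}\ \inf_{m'\in B^{II}_{t_k}}
\bar V_k\big(S\oplus_{t_k}(m+m')\big).
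\]
We call the BSDE in the first formula the \emph{one-step equation}. Since
bursts may be empty,
\begin{equation}\label{sandwich}
\inf_{m'\in B^{II}_{t_k}}\bar V_k(S\oplus_{t_k}m')\le V_k(S)\le
\sup_{m\in B^{I}_{t_k}}\bar V_k(S\oplus_{t_k}m).
\end{equation}

\begin{lemma}\label{regular}
Each $V_k$ is regular at $t_k$, with $\Lambda\le C$. The solutions of the
one-step equations satisfy $|Y-\theta|\le M$.
\end{lemma}

\paragraph{Proof}
The maps $\bar V_k$ and $V_k$ are local, by backward induction and uniqueness
for the SDE and the BSDE. In a one-step equation, the generator of $Y-\theta$ at
$(y,0)$ is bounded by $L(1+|y|)$. Bursts of player I decrease $\theta$ and
those of player II increase it. Hence the comparison theorem and
(\ref{sandwich}) give, by induction, the bound $(L+1)e^{L(t_N-t_k)}-1$ both for
$|Y-\theta|$ on the $k$-th step and for $|V_k(S)-\theta|$. This proves (P1).

For (P2), let $\iota>0$, $\vartheta=\theta-\theta'$, $S_k=S$ and $S'_k=S'$. A
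difference of two sup-infs is at most the supremum of the differences. So, for
$j=k,\dots,N-1$, we can choose a sum $m_j$ of one burst of each player with
\[
V_j(S_j)-V_j(S'_j)\le\bar V_j(S_j\oplus_{t_j}m_j)-\bar V_j(S'_j\oplus_{t_j}m_j)+\iota ,
\]
and put $S_{j+1}=(S_j\oplus_{t_j}m_j)^\circ$ and
$S'_{j+1}=(S'_j\oplus_{t_j}m_j)^\circ$. The resulting trajectories $X$ and $X'$
receive the same impulses, and $\Theta-\Theta'\equiv\vartheta$. By (A1) and
Gronwall's lemma,
$\E^Q_{t_k}\sup_{t_k\le r\le t_N}\dd_r(X,X')\le C\dd_{t_k}(x,x')$ for every
$Q\in\mathcal Q$.

Concatenate the one-step solutions into processes $Y$ and $Y'$, with
$Y_{t_k-}=V_k(S)$ and $Y'_{t_k-}=V_k(S')$. The processes $Y-\lambda\Theta$ and
$Y'-\lambda\Theta'$ have generators $f(r,X,\cdot,\cdot)$ and
$f(r,X',\cdot,\cdot)$. Their difference has jumps at least $-\iota$, and its
terminal value is within $C\dd_{t_N}(X,X')$ of $(1-\lambda)\vartheta$. Lemma
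\ref{lin} yields
\[
V_k(S)-V_k(S')\le\big(\lambda+(1-\lambda)\E^Q_{t_k}D_{t_N}\big)\vartheta
+C\dd_{t_k}(x,x')+CN\iota .
\]
The coefficient of $\vartheta$ lies in $[e^{-LT},e^{LT}]$. Letting $\iota\to0$
proves (P2).

Finally, adding to $S$ a move with action in $\AU_0$ restricts the supremum in
the definition of $V_k$ to a subfamily. Adding a move with action in $\AV_0$
restricts the infimum. This gives (P3) for such moves. The general case follows
by locality, density and (P2).\hfill$\Box$

\medskip
Next we show that the value of a frozen state is almost a martingale.

\begin{lemma}\label{mart}
For $k\le l\le N$, $S\in\St_{t_k}$ and $Q\in\mathcal Q$,
\[
|V_k(S)-\E^Q_{t_k}V_l(S)|\le C\eps(t_l-t_k).
\]
Moreover $|V_k(S)-\bar V_k(S)|\le C\eps(\delta)$ for $k<N$.
\end{lemma}

\paragraph{Proof}
We may assume that $\Delta=t_l-t_k>0$. Let player I play alone from $S_k=S$. By
(\ref{sandwich}), at each $t_j$ with $k\le j<l$ he can choose a burst $m_j$
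such that $\bar V_j(S_j\oplus_{t_j}m_j)\ge V_j(S_j)-\Delta/N$. Its cost is at
most $2M+\Delta$. Put $S_{j+1}=(S_j\oplus_{t_j}m_j)^\circ$, and let $Y$ be the
concatenation of the one-step solutions. We have
$|f(r,X,Y_r-\lambda\Theta_r,0)|\le L(1+M)$. Apply Lemma \ref{lin} with
$g^1(r,z)=f(r,X,Y_r-\lambda\Theta_r,z)$, $g^2=0$ and $Y^2\equiv\theta$. For some
$Q'\in\mathcal Q$,
\begin{equation}\label{m1}
V_k(S)\le\E^{Q'}_{t_k}V_l(S_l)+C\Delta .
\end{equation}
Let $\zeta_1,\dots,\zeta_\nu$ be the times of the individual impulses. Each
costs at least $\kappa$, so (\ref{m1}) and (P1) imply $\E^{Q'}_{t_k}\nu\le C$.

Let $m$ be the sum of these impulses, all priced at $t_l$. Then
$V_l(S\oplus_{t_l}m)\le V_l(S)$ by (P3). The paths of $S_l$ and
$S\oplus_{t_l}m$ agree before $t_k$, so
\[
\dd_{t_l}(S_l,S\oplus_{t_l}m)\le e(t_k,\Delta)+\sum_{i\le\nu}e(\zeta_i,\Delta).
\]
By (\ref{err}), the right side has conditional $Q'$-expectation at most
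$C\eps(\Delta)$. Hence $V_k(S)\le\E^{Q'}_{t_k}V_l(S)+C\eps(\Delta)$. The second
estimate in (\ref{err}), applied to $V_l(S)-\theta$, allows us to replace $Q'$
by $Q$. The opposite bound is obtained by letting player II play alone.

The same linearization on one step, without impulses, gives
$|\bar V_k(S)-\E^{Q''}_{t_k}V_{k+1}(S^\circ)|\le C\delta$ for some
$Q''\in\mathcal Q$. Since $\dd_{t_{k+1}}(S^\circ,S)\le e(t_k,\delta)$, the last
assertion follows from the first.\hfill$\Box$

\medskip
Now take $S\in\St_t$, any admissible pair $(u,v)$ and $l\le N$. List the
effective impulses of both players in chronological order, with times
$\zeta_1\le\zeta_2\le\cdots$. Let $\nu$ be the number of those made before
$t_l$. Let $S^{j-}$ and $S^{j+}$ be the states just before and just after the
$j$-th impulse, frozen at $\zeta_j$. On $\{\zeta_j<t_i\}$ put
\[
R^i_j=\pm\big(V_i(S^{j+})-V_i(S^{j-})\big),
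\]
with the sign $+$ for an impulse of player II and $-$ for one of player I. This
is well defined by locality. The \emph{regret} $R_j$ is $R_j^i$ for the first
$i$ with $t_i>\zeta_j$. By (P1), the cost of the impulse differs from $R^i_j$
by at most $2M$. In particular the sums below are integrable. Comparing
$S^{j+}$ with $S^{j-}\oplus_{t_i}m$, where $m$ is the same impulse priced at
$t_i$, and using (P2) and (P3), we also obtain
\begin{equation}\label{Rneg}
R_j\ge-Ce(\zeta_j,\delta).
\end{equation}

\begin{lemma}\label{regret}
There is a constant $\delta_1>0$ such that, if $\delta\le\delta_1$, then for
every admissible pair, every $l\le N$ and every $Q\in\mathcal Q$,
\[
\E^Q_t\sum_{j\le\nu}R_j\ge\frac{h_0}{2\ell}\,\E^Q_t\nu-C .
\]
\end{lemma}

\paragraph{Proof}
Let $\Delta\in(0,T]$, to be fixed below, and let $\delta\le\delta_1:=\Delta/2$.
Split $[t_0,t_l)$ into at most $2T/\Delta+1$ windows of length at most $\Delta$
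with end points on the grid. Fix a window and call its right end point $t_k$.
Let $\mathcal J$ be the set of indices of the impulses in this window. Divide
$\mathcal J$ into consecutive groups of $\ell$ indices, the last group being
possibly shorter.

Consider a group with first index $j_0$. Price all its impulses at $t_k$, and
let $q_0=0,q_1,\dots$ be the partial sums of these moves. Let $j=j_0+i-1$ belong
to the group. For the distance $\dd_{t_k}$, the states $S^{j-}$ and $S^{j+}$
are within $\ell\,e(\zeta_{j_0},\Delta)$ of
\[
S^{j_0-}\oplus_{t_k}q_{i-1}\qquad\text{and}\qquad S^{j_0-}\oplus_{t_k}q_i ,
\]
respectively. Indeed, the paths agree before $\zeta_{j_0}$, their end points
differ by the continuous increment of $X$ on $[\zeta_{j_0},\zeta_j]$, and the
balances differ by at most $\ell\osc(\zeta_{j_0},\Delta)$.

Along the chain $S^{j_0-}\oplus_{t_k}q_i$, the increments of $V_k$ taken with
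the signs $\pm$ are nonnegative, by (P3). If the group is complete, their sum is
at least $h_0$ by Lemma \ref{chain}. Summing over the groups gives
\[
\sum_{j\in\mathcal J}R^k_j\ge h_0\Big(\frac{|\mathcal J|}{\ell}-1\Big)
-C\sum_{j\in\mathcal J}e(\zeta_j,\Delta).
\]
The event $\{j\in\mathcal J\}$ belongs to $\F_{\zeta_j}$. So by (\ref{err}) the
last sum has expectation at most $C\eps(\Delta)\E^Q_t|\mathcal J|$.

On $\{j\in\mathcal J,\ t_{i-1}\le\zeta_j<t_i\}$ the states $S^{j\pm}$ and the
sign are known at time $t_i$. On this event, Lemma \ref{mart} applied to both
states gives $|R_j-\E^Q_{t_i}R^k_j|\le C\eps(\Delta)$. Therefore
\[
\E^Q_t\sum_{j\in\mathcal J}R_j\ge
\Big(\frac{h_0}{\ell}-C\eps(\Delta)\Big)\E^Q_t|\mathcal J|-h_0 ,
\]
with $C$ independent of $\Delta$. Fix $\Delta$ such that
$C\eps(\Delta)\le h_0/(2\ell)$, and sum over the windows.\hfill$\Box$

\medskip
We can now define the strategies. Write $S_k=S_{t_k-}$. At each $t_k$ with
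$k<N$, the strategy $\alpha_\delta$ of player I and the strategy $\beta_\delta$
of player II choose and play bursts $m_k$ and $m'_k$ such that, respectively,
\begin{equation}\label{strat}
\bar V_k(S_k\oplus_{t_k}m_k)\ge V_k(S_k)-\frac\delta N,\qquad
\bar V_k(S_k\oplus_{t_k}m'_k)\le V_k(S_k)+\frac\delta N .
\end{equation}
Such bursts exist by (\ref{sandwich}), and they cost at most $2M+1$. From $t_N$
on, both strategies follow Lemma \ref{terminal}. They take admissible values.
They are elementary, because $S_k$ is determined by the Brownian path and the
impulses made strictly before $t_k$, and all choices are local.

\begin{proposition}\label{verif}
There is a constant $\delta_0>0$ such that, for $\delta\le\delta_0$, $l\le N$
and all admissible $u,v$,
\[
G^{S;\alpha_\delta(v),v}_{t,t_l}[V_l(S_l)]\ge V_0(S)-C\eps(\delta),\qquad
G^{S;u,\beta_\delta(u)}_{t,t_l}[V_l(S_l)]\le V_0(S)+C\eps(\delta).
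\]
\end{proposition}

\paragraph{Proof}
We prove the first inequality. Let $\mathcal J_k$ be the set of indices of the
impulses of player II in $[t_k,t_{k+1})$, and let
$\mathcal J=\bigcup_{k<l}\mathcal J_k$. Put $\bar S_k=S_k$ if player II acts at
$t_k$, and $\bar S_k=S_k\oplus_{t_k}m_k$ otherwise. On $[t_k,t_{k+1})$ let
$(X^\circ,\Theta^\circ,Y^\circ,Z^\circ)$ be the one-step solution started from
$\bar S_k$. Set $Y^\circ_{t-}=V_0(S)$ and $Y^\circ_{t_l}=V_l(S_l)$. Let $Y$
solve the controlled BSDE on $[t,t_l]$ with terminal value $V_l(S_l)$. By Lemma
\ref{lin},
\begin{equation}\label{decomp}
Y_t-V_0(S)=\E^Q_t\sum_{k<l}\Big(D_{t_k}I_k+D_{t_{k+1}}I'_k
+\int_{t_k}^{t_{k+1}}D_r\,\phi_r\rd r\Big),
\end{equation}
where
\begin{gather*}
I_k=\bar V_k(\bar S_k)-V_k(S_k),\qquad
I'_k=V_{k+1}(S_{k+1})-V_{k+1}(\bar S_k^{\,\circ}),\\
\phi_r=f(r,X,Y^\circ_r-\lambda\Theta_r,Z^\circ_r)
-f(r,X^\circ,Y^\circ_r-\lambda\Theta^\circ_r,Z^\circ_r).
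\end{gather*}

\emph{Step 1: the three terms.} If player II does not act at $t_k$, we bound
$I_k$ by (\ref{strat}). If she does, we use the last assertion of Lemma
\ref{mart}. In both cases
\[
I_k\ge-\delta/N-C\eps(\delta)|\mathcal J_k| .
\]
If $\mathcal J_k$ is empty, then $I'_k=0$ and $\phi=0$ on the step. Otherwise
$\mathcal J_k=\{j_1,\dots,j_2\}$, and we telescope $V_{k+1}$ along the states
\[
\bar S_k^{\,\circ},\ S^{j_1-},\ S^{j_1+},\ \dots,\ S^{j_2-},\ S^{j_2+},\ S_{k+1}.
\]
The increment from $S^{j-}$ to $S^{j+}$ is $R_j$. The distance from $S^{j+}$ to
the next state in the list is at most $e(\zeta_j,\delta)$. Since $X=X^\circ$
before $\zeta_{j_1}$, the distance between the first two states is at most
$e^\circ(\zeta_{j_1},\delta)$, where $e^\circ$ is formed with the uncontrolled
trajectory from $\bar S_k$. Together with (\ref{Rneg}) this gives
\[
I'_k\ge\sum_{j\in\mathcal J_k}
\big(R_j^+-Ce(\zeta_j,\delta)-Ce^\circ(\zeta_j,\delta)\big).
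\]
The distance $\dd_r$ between paths is bounded, and the $j$-th impulse costs at
most $R_j^++2M$. Hence $|\phi_r|\le C\sum_{j\in\mathcal J_k}(1+R_j^+)$ on the
step. Inserting these bounds into (\ref{decomp}) and using (\ref{err}), we get
\begin{equation}\label{v1}
Y_t-V_0(S)\ge(e^{-LT}-C\delta)\,\E^Q_t\sum_{j\in\mathcal J}R_j^+
-C\eps(\delta)\big(1+\E^Q_t\nu\big).
\end{equation}

\emph{Step 2: the number of impulses.} Consider the $\F_{t_k}$-measurable event
that player I makes a nonempty effective burst at $t_k$. On this event the
regrets of its impulses add up to $V_{k+1}(S_k)-V_{k+1}(\bar S_k)$. By Lemma
\ref{mart} and (\ref{strat}),
\[
\E^Q_{t_k}\big[V_{k+1}(S_k)-V_{k+1}(\bar S_k)\big]
\le V_k(S_k)-\bar V_k(\bar S_k)+C\eps(\delta)\le C\eps(\delta).
\]
So the expected total regret of player I is at most $C\eps(\delta)\E^Q_t\nu$.
For small $\delta$, Lemma \ref{regret} therefore gives
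\[
\E^Q_t\nu\le C\Big(1+\E^Q_t\sum_{j\in\mathcal J}R_j^+\Big).
\]
Substitute this into (\ref{v1}). The coefficient of
$\E^Q_t\sum_{j\in\mathcal J}R_j^+$ becomes $e^{-LT}-C\eps(\delta)$, which is
nonnegative for small $\delta$. The first inequality follows.

The second is proved in the same way with the signs reversed. The bursts of
player II are never cancelled, so there $\bar S_k=S_k\oplus_{t_k}m'_k$ always,
and $\mathcal J_k$ consists of the effective impulses of player I in
$[t_k,t_{k+1})$.\hfill$\Box$

\begin{theorem}\label{main}
Assume \emph{(A1)--(A4)}. Let $t<T$ and $S\in\St_t$.
\begin{description}
\item[(i)] The game has a value: $V^-(t,S)=V^+(t,S)=:V(t,S)$. The map
$V(t,\cdot)$ is regular at $t$.
\item[(ii)] For every $\delta$-grid with $\delta\le\delta_0$ we have
$|V(t,S)-V_0(S)|\le C\eps(\delta)$ and, for all admissible $u$ and $v$,
\[
J(t,S;u,\beta_\delta(u))-C\eps(\delta)\le V(t,S)\le
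J(t,S;\alpha_\delta(v),v)+C\eps(\delta),
\]
where $\eps(\delta)=\delta^{1/p}+\varpi(\delta)$.
\item[(iii)] For $t<s<T$,
\begin{align*}
V(t,S)&=\essinf_{\beta\in\mathcal B_t}\esssup_{u\in\mathcal U_t}
G^{S;u,\beta(u)}_{t,s}[V(s,S_{s-})]\\
&=\esssup_{\alpha\in\mathcal A_t}\essinf_{v\in\mathcal V_t}
G^{S;\alpha(v),v}_{t,s}[V(s,S_{s-})].
\end{align*}
\end{description}
\end{theorem}

\paragraph{Proof}
We have $J=G_{t,t_N}[Y_{t_N}]$, and $Y_{t_N}$ is the payoff of the game started
from $S_N$. The semigroup is monotone and Lipschitz for the $L^\infty$ norm.
Hence Lemma \ref{terminal} and Proposition \ref{verif} with $l=N$ give, for all
$u$ and $v$,
\begin{equation}\label{guar}
J(t,S;u,\beta_\delta(u))-C\eps(\delta)\le V_0(S)\le
J(t,S;\alpha_\delta(v),v)+C\eps(\delta).
\end{equation}
In particular $V^-\le V_0+C\eps(\delta)$ and $V^+\ge V_0-C\eps(\delta)$.

Let $\beta\in\mathcal B_t$ be arbitrary, and let $s_1<\dots<s_k$ be the action
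times of $\alpha_\delta$. Start from the empty control $u^0$ and put
$u^{j+1}=\alpha_\delta(\beta(u^j))$. If $u^{j-1}$ and $u^j$ coincide on
$[t,s_j)$, so do their images under $\beta$. Then $u^j$ and $u^{j+1}$ coincide
on $[t,s_j]$, and hence until the next action time. By induction, $u=u^k$
satisfies $u=\alpha_\delta(\beta(u))$. Taking $v=\beta(u)$ in (\ref{guar}) gives
$J(t,S;u,\beta(u))\ge V_0(S)-C\eps(\delta)$. Thus $V^-\ge V_0-C\eps(\delta)$.
Symmetrically, $V^+\le V_0+C\eps(\delta)$. Letting $\delta\to0$ and using Lemma
\ref{regular} proves (i), and (ii) follows from (\ref{guar}).

For (iii), take grids with $s=t_l<t_N$. By (ii) at the initial time $s$, we
have $|V_l-V(s,\cdot)|\le C\eps(\delta)$ on $\St_s$. Proposition \ref{verif} and
the same fixed point argument show that both expressions in (iii) are within
$C\eps(\delta)$ of $V_0(S)$. Let $\delta\to0$.\hfill$\Box$

\begin{remark}\label{rem:rate}
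The exponent $1/p$ in (ii) is sharp. Take $n=1$, $T=3$, $b=\sigma=f=0$,
$\AU=\{0\}$, $\AV=\R$, $c=2$, $\chi=1$ and
\[
\Phi(x)=2\Big(\int_0^3(|x_r-\one_{[1,3]}(r)|\wedge1)^p\rd r\Big)^{1/p}.
\]
From the zero state at time $0$ the value is $1$, and player II attains it by
one jump at time $1$. Suppose that $1$ is the midpoint of a step of length
$\delta$ inside which she cannot act. The path is then constant on this step.
So against a passive opponent she pays at least $1+(\delta/2)^{1/p}$.
\end{remark}

The next result shows that we cannot allow $p=\infty$, allow a drift of linear
growth, or omit (A4). Its proof is in Appendix \ref{appB}.

\begin{proposition}\label{novalue}
Let $T=3$, $\sigma=0$, $\Phi=0$ and $c\equiv2$, and start from the zero state
at time $0$. In each of the following games $V^-=0$ and $V^+\ge1$.
\begin{description}
\item[(i)] $n=2$, $\AU=\R^2$, $\AV=\R\times\{0\}$, $\chi\equiv1$, $b=0$ and
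$f(t,x)=|x^2_t+\int_0^tx^1_r\rd r|\wedge1$. Here Cosso's conditions on the
costs hold, and $f$ is bounded and Lipschitz for the supremum norm.
\item[(ii)] The same action sets and costs, with the Markovian data
$b=(0,x^1_t)$ and $f=|x^2_t|\wedge1$.
\item[(iii)] $n=1$, $b=0$, $f=x_t^+\wedge1$ and $\AV=\R$, with either $\AU=\R$
and $\chi\equiv2$, or $\AU=[0,\infty)$ and $\chi(\eta)=1+\one_{\{\eta<0\}}$.
\end{description}
\end{proposition}

\begin{remark}\label{rem:lit}
The first game in (iii) satisfies hypotheses (H1)--(H4) of \cite{AM}. So, with
controls and strategies defined as above, the existence of the value stated
there requires some condition linking $c$ and $\chi$. The second game in (iii)
satisfies the cost conditions as printed in \cite{Zh}, where $\AU\subset\AV$
and (\ref{cosso}) is imposed only for $\eta\in\AU$. Adding a small multiple of
$\arctan y$ to $f$ makes it strictly increasing and changes all payoffs by a
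uniformly small amount. This is why we follow Cosso's inclusion in Remark
\ref{rem:zhang}.
\end{remark}

\section{HJBI Equation: The Markovian Case}\label{sec4}

In this section we add the following assumption.
\begin{description}
\item[(A5)] All data are deterministic. The coefficients $b,\sigma,f$ are
continuous and depend on the path only through $x_t$, and $\Phi$ depends only on
$x_T$.
\end{description}
From now on $x\in\R^n$ and $q=(x,\theta)$, and we use the grids of case (a). For
a bounded function $\varphi$ on $\R^n$ put
\begin{align*}
\mathcal M^{I}\varphi(x)&=\sup_{k\ge0,\ \xi_i\in\AU}
\Big[\varphi\Big(x+\sum_{i\le k}\xi_i\Big)-\sum_{i\le k}c(T,\xi_i)\Big],\\
\mathcal M^{II}\varphi(x)&=\inf_{k\ge1,\ \eta_i\in\AV}
\Big[\varphi\Big(x+\sum_{i\le k}\eta_i\Big)+\sum_{i\le k}\chi(T,\eta_i)\Big],
\end{align*}
and let $\hat\Phi=\mathcal M^{I}\min\{\mathcal M^{I}\Phi,\mathcal M^{II}\Phi\}$.
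If (b) of (A2) holds, then $\hat\Phi=\Phi$.

By backward induction, $V_k$ and $\bar V_k$ are deterministic Lipschitz
functions of $q$. Hence so is $V(t,\cdot)$. Lemma \ref{mart} and Theorem
\ref{main} give $|V(t,q)-V(s,q)|\le C\eps(|t-s|)$. By Appendix \ref{appA},
$V_N-\theta$ is given by the formula for $\hat\Phi$ with the costs taken at
$T-\delta$. Only lists of at most $2L/\kappa$ actions matter in that formula, so
$V_N\to\theta+\hat\Phi(x)$ uniformly as $\delta\to0$. We set
$V(T,q)=\theta+\hat\Phi(x)$. The time estimate then extends to $T$, and $V$
belongs to
\[
\mathcal C=\{w:[0,T]\times\R^{n+1}\to\R\ :\ w-\theta
\text{ is bounded and uniformly continuous}\}.
\]
The HJBI equation is
\begin{equation}\label{HJBI}
\left\{\begin{aligned}
&\max\Big\{w-\mathcal H^\chi w,\ \min\big[-\partial_tw-\mathcal Lw
-f(t,x,w-\lambda\theta,\sigma^\top D_xw),\ w-\mathcal H^cw\big]\Big\}=0,\\
&w(T,x,\theta)=\theta+\hat\Phi(x),
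\end{aligned}\right.
\end{equation}
where $\mathcal Lw=b\cdot D_xw+\frac12\mathrm{tr}(\sigma\sigma^\top D_x^2w)$ and
\[
\mathcal H^cw(t,q)=\sup_{\xi\in\AU}w(t,x+\xi,\theta-c(t,\xi)),\qquad
\mathcal H^\chi w(t,q)=\inf_{\eta\in\AV}w(t,x+\eta,\theta+\chi(t,\eta)).
\]
For $w\in\mathcal C$, the functions $w-\mathcal H^cw$ and $w-\mathcal H^\chi w$
are uniformly continuous, by (A3).

\begin{definition}
A function $w\in\mathcal C$ is a \emph{viscosity subsolution} of (\ref{HJBI}) if
$w(T,\cdot)\le\theta+\hat\Phi$ and the following holds for every smooth
$\varphi$. At each local maximum of $w-\varphi$ in $(0,T)\times\R^{n+1}$, the
left side of the equation is nonpositive when the derivatives of $w$ are
replaced by those of $\varphi$. \emph{Supersolutions} are defined with minima
and the opposite inequalities. A \emph{solution} has both properties.
\end{definition}

\begin{theorem}\label{exist}
Under \emph{(A1)--(A5)}, the value $V$ is a viscosity solution of
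\emph{(\ref{HJBI})}.
\end{theorem}

\paragraph{Proof}
By (P3), $\mathcal H^cV\le V\le\mathcal H^\chi V$. So for the supersolution
property we need only consider a local minimum point $(\bar t,\bar q)$ of
$V-\varphi$ at which $V<\mathcal H^\chi V$. After the usual modification,
$\varphi-\theta$ is bounded together with its derivatives, and $V-\varphi$
vanishes at this point and has a positive infimum outside each of its
neighbourhoods.

Take $t_k=k\delta$ with $\delta=T/(N+1)$. By Theorem \ref{main} and Lemma
\ref{mart}, the differences $V_k-V(t_k,\cdot)$ and $\bar V_k-V(t_k,\cdot)$ tend
to zero uniformly. Hence $V_k(q)-\varphi(t_k,q)$ attains its minimum $a_\delta$
at some $(k,q_\delta)$, with $a_\delta\to0$ and
$(t_k,q_\delta)\to(\bar t,\bar q)$.

For every nonempty burst $m'$ of player II, (P3) gives
$V(t_k,q_\delta+m')\ge\mathcal H^\chi V(t_k,q_\delta)$. For small $\delta$ this
exceeds $V(t_k,q_\delta)$ by a fixed positive amount. So the infimum in
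(\ref{sandwich}) is attained at the empty burst, and
\[
\varphi(t_k,q_\delta)+a_\delta=V_k(q_\delta)\ge\bar V_k(q_\delta)\ge
G^{q_\delta;\emptyset,\emptyset}_{t_k,t_{k+1}}
\big[\varphi(t_{k+1},X_{t_{k+1}},\theta_\delta)+a_\delta\big].
\]
Apply It\^o's formula to $Y^2_r=\varphi(r,X_r,\theta_\delta)+a_\delta$, and then
Lemma \ref{lin}. This gives
\[
0\ge\E^Q_{t_k}\int_{t_k}^{t_{k+1}}D_r\Big(\partial_t\varphi+\mathcal L\varphi
+f(r,X_r,\varphi+a_\delta-\lambda\theta_\delta,\sigma^\top D_x\varphi)\Big)\rd r ,
\]
where $\varphi$ and its derivatives are evaluated at $(r,X_r,\theta_\delta)$.
Dividing by $\delta$ and letting $\delta\to0$ yields the required inequality.
The subsolution property is proved in the same way, at points where
$V>\mathcal H^cV$.\hfill$\Box$

\medskip
For uniqueness we move a near-maximum point along almost optimal impulses until
both obstacles are inactive. This idea comes from \cite{IK,Co}. Lemma
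\ref{chain} bounds the number of steps.

\begin{theorem}\label{unique}
Under \emph{(A1)--(A5)}, every subsolution of \emph{(\ref{HJBI})} lies below
$V$, and every supersolution lies above $V$. In particular $V$ is the only
viscosity solution in $\mathcal C$.
\end{theorem}

\paragraph{Proof}
Let $w_1$ be a subsolution and $w_2$ a supersolution, one of them equal to $V$.
The points at which a test function touches a continuous function are dense.
Hence $w_1\le\mathcal H^\chi w_1$ everywhere, and $w_2\ge\mathcal H^cw_2$ on
$\{w_2<\mathcal H^\chi w_2\}$.

Suppose that $w_1>w_2$ somewhere. For small $\mu>0$ the function
\[
\Psi(t,q)=e^{(L+1)t}(w_1-w_2)(t,q)-\mu/t
\]
has a finite supremum $\Psi^*>0$. There is $t_*>0$ such that $\Psi\ge\Psi^*/2$
only for $t\in[t_*,T-t_*]$. Put $K_0=1+2\ell e^{(L+1)T}$ and let
$\iota\in(0,1)$. Choose $a_\ell>0$ with $K_0a_\ell<\Psi^*/2$ and
$\ell(K_0+2)a_\ell<h_0$. For $j=\ell,\dots,1$ choose
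$0<r_j\le1\wedge(t_*/2)$ such that $w_1-\mathcal H^cw_1$ and
$w_2-\mathcal H^\chi w_2$ oscillate by less than $a_j$ on closed balls of radius
$r_j$, and put $a_{j-1}=a_j\wedge\iota r_j^2$.

Take $(t,q_0)$ with $\Psi(t,q_0)\ge\Psi^*-a_0$. For $j=1,\dots,\ell$ we try to
define $q_j$ by one move from $q_{j-1}$. Write
$\Delta_jw=w(t,q_j)-w(t,q_{j-1})$.
\begin{itemize}
\item If $w_2\ge\mathcal H^\chi w_2-a_j$ at $(t,q_{j-1})$, take a move of player
II with $\Delta_jw_2\le2a_j$. It satisfies $\Delta_jw_1\ge0$.
\item If this fails and $w_1\le\mathcal H^cw_1+a_j$ there, take a move of player
I with $\Delta_jw_1\ge-2a_j$. It satisfies $\Delta_jw_2\le0$.
\item Otherwise stop.
\end{itemize}
After $j$ steps, $\Psi(t,q_j)\ge\Psi^*-K_0a_j$. Since $\Psi\le\Psi^*$, each step
also satisfies $\Delta_jw_1-\Delta_jw_2\le K_0a_{j-1}$. It follows that
$|\Delta_jw_1|$ and $|\Delta_jw_2|$ are at most $(K_0+2)a_\ell$. If all $\ell$
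steps were made, we would have $\sum_j|\Delta_jV|<h_0$, contrary to Lemma
\ref{chain}. So the procedure stops at some step $j$.

Let $B$ be the ball of radius $r_j$ about $z_0=(t,q_{j-1})$. On $B$ we have
$w_1>\mathcal H^cw_1$ and $w_2<\mathcal H^\chi w_2$. So $w_1$ and $w_2$ are a
subsolution and a supersolution there of the equation without obstacles. The
coefficients of that equation are Lipschitz in $q$. By the parabolic theorem of
sums \cite[Theorem 8.3]{CIL}, applied as in \cite[Lemma 3.7]{BBP}, the
difference $w=w_1-w_2$ satisfies
\[
-\partial_tw-\mathcal Lw-L|w|-L|\sigma^\top D_xw|\le0
\]
in $B$ in the viscosity sense.

Let $\psi(z)=2K_0\iota|z-z_0|^2$. On $\partial B$ we have
$\Psi-\psi\le\Psi^*-2K_0a_{j-1}<\Psi(z_0)$. Hence $\Psi-\psi$ has an interior
maximum point $(s,q)$, and $\Psi(s,q)>\Psi^*/2$. At this point the viscosity
inequality gives
\[
\frac{\Psi^*}2<e^{(L+1)s}w(s,q)+\frac\mu{s^2}\le
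\partial_t\psi+\mathcal L\psi+L|\sigma^\top D_x\psi|\le CK_0\iota .
\]
This is impossible for small $\iota$.\hfill$\Box$

\begin{corollary}
Assume \emph{(A1)--(A5)}, and suppose that $\lambda=1$ or that $f$ does not
depend on $y$. Then $V(t,x,\theta)=\theta+V(t,x,0)$, and $V(\cdot,\cdot,0)$ is
the only bounded uniformly continuous viscosity solution of
\begin{equation}\label{old}
\begin{aligned}
\max\Big\{&w-\inf_{\eta\in\AV}[w(t,x+\eta)+\chi(t,\eta)],\\
&\min\Big[-\partial_tw-\mathcal Lw-f(t,x,w,\sigma^\top Dw),\
w-\sup_{\xi\in\AU}[w(t,x+\xi)-c(t,\xi)]\Big]\Big\}=0
\end{aligned}
\end{equation}
with $w(T,\cdot)=\hat\Phi$.
\end{corollary}

\paragraph{Proof}
In both cases the BSDE for $Y-\theta$ does not involve $\theta$. Moreover
$w(t,x)$ solves (\ref{old}) if and only if $\theta+w(t,x)$ solves
(\ref{HJBI}).\hfill$\Box$

\medskip
Equation (\ref{old}) is the one proposed in \cite{Zh} for the payoff with
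$\lambda=0$. With that payoff, however, past costs remain inside $Y$ and affect
the generator.

\begin{proposition}\label{wrong}
Let $\lambda=0$, $n=1$, $b=\sigma=0$, $\AU=\AV=\R$, $c=2$, $\chi=1$,
$\Phi(x)=|x|\wedge1$ and $f=\arctan y$. These data satisfy all the assumptions
of \emph{\cite{Zh}}, but $V(\cdot,\cdot,0)$ is not a subsolution of
\emph{(\ref{old})}.
\end{proposition}

\paragraph{Proof}
The cost conditions hold with $h\equiv1$. If $x=0$ and player II is passive,
then $\Phi(X_T)+\Theta_T\le0$. So $V(t,0,0)\le0$. If $x=1$ and player I is
passive, then $\Phi(X_T)+\Theta_T\ge1$. So $V(t,1,0)\ge y(t)$, where
$y'=-\arctan y$ and $y(T)=1$. For $t<T$ we get
$V(t,1,0)>1\ge V(t,0,0)+\chi$. Thus the upper obstacle in (\ref{old}) is
violated on an open set.\hfill$\Box$

\begin{remark}
When (b) of (A2) fails, $\hat\Phi$ need not satisfy the relaxed terminal
condition of \cite{Zh}, which is (\ref{old}) at $t=T$ with the differential
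expression replaced by $w-\Phi$. The reason is that player II can cancel an
impulse made at $T$ but cannot answer it. For example, if $\AU=\AV=\R$, $c=2$,
$\chi=1$ and $\Phi(x)=3(|x|\wedge1)$, then $\hat\Phi\equiv1$ and that condition
fails at $x=0$.
\end{remark}

\section{Concluding remarks}\label{sec5}

Under (A1)--(A4), the game with impulses on both sides and a BSDE payoff has a
value without any Markov structure, and elementary strategies approach it at an
explicit rate. The estimate of Lemma \ref{regret} takes the place of the
comparison principle. In the Markovian case the HJBI characterization then
follows, with the accumulated cost as an additional variable.

Three questions remain. Condition (A4) cannot be omitted, but we do not claim
that it is necessary. Our proof of (P2) and (P3) uses that the jumps and costs
do not depend on the state, so a non-Markovian version of \cite{P25} needs a
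further argument. Finally, the Girsanov kernels above are bounded, which
excludes generators of quadratic growth in $z$.

\appendix

\section{The Proof of Lemma \ref{terminal}}\label{appA}

Let $\phi(S)=\theta+\Phi(x)$. In case (b) take $V_N=\phi$. It is regular at $T$,
and each player guarantees it by not acting.

In case (a) put $r=T-\delta$. Below, $\oplus$ means $\oplus_r$ and all moves
are priced at $r$. Define, for each $\omega$,
\[
g_1(S)=\sup_{m\in B^I_r}\phi(S\oplus m),\qquad
g_2(S)=\inf_{m'\in B^{II}_r\text{ nonempty}}\phi(S\oplus m'),
\]
\[
g=g_1\wedge g_2,\qquad V_N(S)=\sup_{m\in B^I_r}g(S\oplus m).
\]
Then $g-\theta$ and $V_N-\theta$ are independent of $\theta$ and bounded by
$L$. Property (P2) holds with $\Lambda=2L$, since $\dd_T\le2\dd_r$ for paths
that are constant after $r$. For a move $m'$ of player II, both
$g_1(S\oplus m')$ and $g_2(S\oplus m')$ are at least $g_2(S)$. So moves of
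player II do not decrease $g$, and hence do not decrease $V_N$. Moves of player
I do not increase $V_N$, by its definition. Thus $V_N$ is regular.

Let $\hat S_s=S\oplus q_s$, where $q_s$ is the sum of the effective impulses in
$[r,s)$, priced at $r$. Define $\hat S_*$ in the same way with $[r,T]$.

\emph{Player II} acts only at $T$, and only if $g_2(\hat S_T)<g_1(\hat S_T)$.
She then plays a nonempty burst that is $\delta$-optimal for $g_2(\hat S_T)$.
Whatever player I does,
$\phi(\hat S_*)\le g(\hat S_T)+\delta\le V_N(S)+\delta$.

\emph{Player I} fixes times $r=s_1<\dots<s_k<T$ with
$k=\lceil2L/\kappa\rceil$. At $s_i$, provided player II has acted at each of
$s_1,\dots,s_{i-1}$, he plays a burst that is $\delta$-optimal for
$V_N(\hat S_{s_i})$. At $T$ he plays a burst that is $\delta$-optimal for
$g_1(\hat S_T)$. Whether or not this last burst is cancelled,
$\phi(\hat S_*)\ge g(\hat S_T)-\delta$.

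If player II acts at every $s_i$, then
$g(\hat S_T)\ge\theta+k\kappa-L\ge V_N(S)$. Otherwise consider the first $s_i$
at which she does not act. Her earlier moves have not decreased $V_N$. The
burst at $s_i$ then makes $g$ at least $V_N(S)-\delta$, and her later moves do
not decrease $g$. In both cases $\phi(\hat S_*)\ge V_N(S)-2\delta$.

It remains to pass to the true payoff. Let $\bar e=e(r,\delta)\ge\delta$. Each
burst used above costs at most $2L+1$ when priced at $r$. Hence both strategies
use at most $C$ impulses, of true total cost at most $C(1+\osc(r,\delta))$, and
they take admissible values. Lemma \ref{lin} for $Y^1=Y-\Theta$ and $Y^2=0$,
together with (A2), gives
\[
\big|J-\theta-\E^Q_r\Xi\big|\le C\delta,\qquad
\Xi=D_T\Phi(X)+\int_{[r,T]}D\rd\Theta,\qquad|D-1|\le C\delta .
\]
Consider the strategy of player I. On the event that the total cost of player
II exceeds a sufficiently large constant, we have
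$\Xi\ge L-C\bar e\ge V_N(S)-\theta-C\bar e$. On the complement there are at most
$C$ impulses in all, and $X$ is within $\bar e$ of the path of $\hat S_*$ for
$\dd_T$. There $|\Xi+\theta-\phi(\hat S_*)|\le C\bar e$. So
$\Xi\ge V_N(S)-\theta-C\bar e$ everywhere, and (\ref{err}) gives
$J\ge V_N(S)-C\eps(\delta)$. The estimate for player II is
symmetric.\hfill$\Box$

\section{The Proof of Proposition \ref{novalue}}\label{appB}

Here $J=\E[\int_0^3f\rd r+\Theta_T]$ and $0\le f\le1$. A passive player I
therefore gets at least $0$. Game (ii) is game (i) in the coordinates
$(X^1,H)$, where $H_s=X^2_s+\int_0^sX^1_r\rd r$. So we treat (i) and (iii). Fix
$\iota>0$. Actions planned after $T$ are omitted.

\emph{The lower value.} After an effective impulse of player I at $\tau_i$,
player II adopts the following plan, with $\iota_i=\iota2^{-i}$. A later
effective impulse of player I replaces the plan by a new one.

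In (i), at $\tau_i+\iota_i$ she sets $X^1$ equal to $-H/\iota_i$, and at
$\tau_i+2\iota_i$ she sets $X^1=0$. This restores $X^1=H=0$. In (iii) she jumps
to $0$ at $\tau_i+\iota_i$. Each plan costs at most $2$, so the strategy takes
admissible values and $\Theta_T\le0$. Also $f=0$ outside
$\bigcup_i[\tau_i,\tau_i+2\iota_i]$. Hence $J\le2\iota$, and $V^-=0$.

\emph{The upper value.} Player I is \emph{on alert} at the start. He attempts a
\emph{reset} at each of the times $s_0=0$ and $s_i=\rho_i+\iota_i$, $i\ge1$,
provided he is on alert just before that time. Equal times count once, with the
smallest index. An effective reset ends the alert.

In (i), the reset at $s_i$ sets $X^1=0$ and $H=1+2T/\iota_i$. The alert resumes
at the second subsequent impulse of player II. In (iii), the reset moves $X$ up
to $1$, and he is on alert whenever $X<1$. These rules are nonanticipative, and
he makes at most one attempt more than player II makes impulses. In both games
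player II pays at least $2$ between two effective resets. So $\Theta_T\ge-2$.

Suppose that player I is on alert after the impulses at time $r$. Then player II
has acted in $[0,r]$; let $\rho_i$ be the time of her last impulse there. Only
her impulses can renew the alert, so it has been on throughout $[\rho_i,r]$. If
$s_i\le r$, the reset at $s_i$ would have been effective. Therefore
$r\in[\rho_i,s_i)$, and the total time on alert is at most $\iota$.

When he is not on alert, $f=1$ in (iii). In (i), consider the period from an
effective reset at $s_i$ to the next alert. The process $H$ is constant until
the first impulse of player II and affine afterwards. It can enter $(-1,1)$ only
if its speed is at least $2/\iota_i$, and then it stays there for a time at most
$\iota_i$. These times add up to at most $2\iota$. Thus $J\ge3-3\iota-2$ against
every control of player II, and $V^+\ge1$.\hfill$\Box$

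\end{document}
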